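# Real-Time Value at Risk at Stopping Times: Distribution-Free Calibration and Its Optimal Simulation Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time Value at Risk (VaR) figure is acted on at times that depend on the market, but conformal calibration protects it only at a time fixed in advance. We ask how much offline simulation is needed to guarantee coverage at every stopping time over $J$ monitoring dates. If the simulated paths are independent, no amount gives a distribution-free guarantee without a non-vanishing margin. We then construct a calibration procedure based on branching paths that is valid in finite samples for every Markov model and every base forecast. When the base forecast is accurate, the procedure overstates the VaR level by at most $\varepsilon$ after simulating on the order of

$$
\log\frac1\delta\left(\frac J\varepsilon+\frac H{\varepsilon^2}\log^2\frac{2J}H\right)
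$$

states. Here $1-\delta$ is the confidence of the guarantee, and $H\in[1,J]$ bounds the mutual information between the loss and the last monitored state. We prove a lower bound of the same order in all four parameters, which holds even if coverage is required only at fixed dates.

## 1. Introduction

A trading desk chooses when to consult its risk figures. Margin is recomputed after a large price move, and a trader near a limit may wait for a low reading before booking a position. The time at which a real-time VaR is used is therefore a stopping time of the market.

The offline-simulation-online-estimation (OSOA) framework makes such readings fast by moving all simulation to an offline stage (Hong and Jiang, 2019; Jiang et al., 2020). Within it, Wang et al. (2026) fit a quantile regression forest (QRF) to independent simulated paths and calibrate it by conformal prediction. Their finite-sample guarantee concerns one monitoring time, chosen beforehand.

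Repeating that calibration at every date does not protect a stopping time. Suppose there are $J$ dates, and on each path the base estimate is far too low at one uniformly distributed date that can be recognized from the state. At a given date this affects a fraction $1/J$ of the paths, so for large $J$ the conformal correction is small. Yet a user who waits for that date is almost never covered. The true conditional quantile has no such defect, since it covers the loss at every stopping time.

In this paper, we ask whether this property of the true VaR can be certified offline without assumptions on the model, and at what cost. Our contributions are as follows.

1. We show that independent paths cannot do it. A procedure that uses only such paths and is valid at stopping times must cover the loss at all dates simultaneously. It then cannot approach the true VaR, even with two dates, a Brownian market and an exact base forecast (Theorem 4).

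2. We propose an audited QRF estimator, which restarts the simulator from states it has already visited. It is valid at all stopping times, for every model, base forecast and budget (Theorem 1).

3. We determine the optimal budget up to a constant factor (Theorems 2 and 3, Corollary 1). Its order is the same for stopping times as for fixed dates. Date-by-date split conformal calibration needs order $J\varepsilon^{-2}\log(1/\delta)$ simulated states for margin $\varepsilon$. For an accurate base forecast, our procedure gives the stronger guarantee with a budget that is smaller by a factor of order $\min\{1/\varepsilon,\ J/(H\log^2(2J/H))\}$.

### 1.1 Literature Review

The problem draws on three bodies of work.

**Conformal calibration.** Wang et al. (2026) combine QRF (Meinshausen, 2006) with conformalized quantile regression (Romano et al., 2019). We use the training-conditional form of validity of Vovk (2012), because one offline run serves all online queries. We adjust the quantile level, as Chernozhukov et al. (2021) do, and select it by fixed-sequence testing, as in Angelopoulos et al. (2021). Theorem 4 adapts the resampling argument that Barber et al. (2021) use for conditional coverage. The closest positive result is that of Lee et al. (2023), who use repeated responses at one covariate to control the second moment of conditional miscoverage. Their setting has a single prediction time.

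**Guarantees over time.** Conformal bands for trajectories cover all dates simultaneously (Stankevičiūtė et al., 2021; Zhou et al., 2024). This implies validity at stopping times, but a simultaneous band does not converge to the VaR. Anytime-valid conformal methods (Hultberg et al., 2026; Fang, 2026) allow stopping along a stream of labeled observations. Here the stopping occurs within one test path, before its outcome is known. Francis-Meretzki et al. (2026) connect sequential calibration with temporal-difference learning, and our audit likewise compares a forecast with its successors.

**Nested simulation.** Worst-case miscoverage is the value of an optimal stopping problem, and Andersen and Broadie (2004) bound such values by branching at every exercise date. Our sampling device is a Bernoulli factory in the style of Nacu and Peres (2005) and Łatuszyński et al. (2011). Lower bounds that spread a perturbation over many scales also appear for nested expectations; see Nguyen (2027) and the references there. We know of no earlier result on the simulation cost of coverage at all stopping times.

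Section 2 states the problem, and Sections 3 and 4 construct the estimator. Section 5 contains the theorems and proofs. Section 6 applies them to an option portfolio, and Section 7 concludes.

## 2. Problem Formulation

Let $0=u_0<u_1<\dots<u_J<\tau$, where $u_1,\dots,u_J$ are the monitoring dates and $\tau$ is the risk horizon. Write $X_j\in\mathbb R^\nu$ for the risk factors at $u_j$, and $X_{J+1}=L$ for the loss at $\tau$. A *model* is any Markov chain $(X_0,\dots,X_{J+1})$ with a deterministic initial state. Define

$$
F_j(y\mid x)=\mathbb P(L\le y\mid X_j=x),\qquad q_j(a\mid x)=\inf\{y:F_j(y\mid x)\ge a\}.
$$

Quantiles at levels $a\ge1$ are taken to be $+\infty$. The true VaR at level $\alpha\in(0,1)$ is $q_j(\alpha\mid X_j)$. Let $I=I(L;X_J)$ be the mutual information, in nats, between the loss and the last monitored state.

A *base forecast* is a measurable family of distribution functions $\hat F_j(\cdot\mid x)$, such as the weighted empirical distributions of a QRF. It is trained beforehand and treated as fixed. We call it *exact* if $\hat F_j=F_j$ for all $j$. Set $\hat F_{J+1}(y\mid L)=F_{J+1}(y\mid L)=\mathbf 1\{L\le y\}$. With $\|\cdot\|$ the supremum norm, the base error is

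$$
e_j=\|\hat F_j(\cdot\mid X_j)-F_j(\cdot\mid X_j)\|.
$$

The model is accessible only through a simulator. One *draw* takes $X_0$ or a previously simulated state, at some date $j$, and samples a fresh state at a chosen date $k>j$. A draw with $k=J+1$ is a *loss evaluation*. As in Wang et al. (2026), we treat losses as computed without error.

A *procedure* with budget $n$ receives the base forecast and makes at most $n$ adaptively chosen draws. It returns functions $v_1,\dots,v_J$, and does not simulate online. Fix $\delta\in(0,1/4]$. In the next three definitions, $\mathbb P$ refers to a fresh path, with the output held fixed.

- A procedure is **valid at stopping times** if, for every model and base forecast, with probability at least $1-\delta$ its output satisfies
$$
\mathbb P\{L\le v_\sigma(X_\sigma)\}\ge\alpha\quad\text{for all stopping times }\sigma\in\{1,\dots,J\}.\tag{1}
$$
- It is **valid at fixed dates** if, for every model, base forecast and date $j$, with probability at least $1-\delta$ we have $\mathbb P\{L\le v_j(X_j)\}\ge\alpha$.
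- An output is **$\varepsilon$-sharp** if $\mathbb P\{v_j(X_j)>q_j(\alpha+\varepsilon\mid X_j)\}\le\varepsilon$ for every $j$.

Validity alone is achieved by $v_j=+\infty$. The task is to be valid always, and sharp when the base forecast is good.

## 3. The Branching Probe

The true forecasts form a martingale: $F_j(\cdot\mid X_j)=\mathbb E[F_k(\cdot\mid X_k)\mid X_j]$ for $k>j$. A probe checks the same relation for the base forecast at one state.

Fix a date $j$, a state $x$, a later date $j^+$ and a threshold $\theta>0$. Let $Z_1,Z_2,\dots$ be independent copies of $\hat F_{j^+}(\cdot\mid X_{j^+})$ given $X_j=x$. Each costs one draw. Write $[m]=\{1,\dots,m\}$, and for a finite index set $B$ put

$$
g(B)=\Big(\Big\|\hat F_j(\cdot\mid x)-\frac1{|B|}\sum_{i\in B}Z_i\Big\|-\theta\Big)_+\in[0,1].
$$

The probe proceeds as follows.

1. Draw $Z_1$. Continue with probability $g([1])$, and otherwise stop.
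2. After continuing at size $m$, draw $Z_{m+1},\dots,Z_{2m}$. Continue at size $2m$ with probability
$$
r_{2m}=\frac{2g([2m])}{g([m])+g([2m]\setminus[m])},
$$
and otherwise stop. Repeat this step.

Convexity gives $r_{2m}\le1$, where $0/0$ is read as $0$. A probe may run forever, and this is how it signals an error. Randomizing the continuation is what makes it cheap: for a good forecast its expected cost is $O(1/\theta)$, whereas estimating a mean to accuracy $\theta$ costs order $1/\theta^2$.

## 4. The Audited QRF Estimator

Fix an integer depth $K\ge0$, and let $2^{\ell(j)}$ be the largest power of two dividing $j$. Call date $j$ *short* if $j<J$ and $\ell(j)<K$, and *long* otherwise. For a tolerance $\epsilon$, define

$$
(j^+,\theta_j)=
\begin{cases}
\Big(\min\{j+2^{\ell(j)},J\},\ \dfrac{\epsilon}{4(K+1)}\Big),& j\text{ short},\\[2mm]
\big(J+1,\ \epsilon/4\big),& j\text{ long}.
\end{cases}
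$$

The short steps are those of a binary indexed tree (Fenwick, 1994). We use three properties.

- **(a)** The chain $j,j^+,j^{++},\dots$ reaches $J+1$ after at most $K$ short dates and one long date. Its thresholds therefore sum to at most $\epsilon/2$.
- **(b)** The intervals $(j,j^+]$ of short dates with the same $\ell(j)$ are disjoint.
- **(c)** There are at most $2^{-K}J+1$ long dates.

The estimator has two stages.

1. **The Offline Stage: Auditing.** An *audit with tolerance $\epsilon$* simulates $\lceil4\epsilon^{-1}\log(1/\delta)\rceil$ independent paths $(X_1,\dots,X_J)$. At every date of every path it runs an independent probe with parameters $(j^+,\theta_j)$. The audit is *complete* once all its probes have stopped. Run audits with tolerances $1/2,1/4,1/8,\dots$ in order until the budget is exhausted. Let $\hat\varepsilon$ be the tolerance of the last completed audit, or $1$ if there is none.

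2. **The Online Stage: Estimation.** On observing $x$ at date $j$, report
$$
\hat v_j(x)=\inf\{y:\hat F_j(y\mid x)\ge\alpha+\hat\varepsilon\},
$$
which is $+\infty$ if $\alpha+\hat\varepsilon\ge1$.

The online work is one quantile evaluation, as for an uncalibrated QRF. The offline stage does not involve $\alpha$, so one run calibrates every level. Nothing in the construction is specific to forests.

## 5. Theoretical Guarantees

Throughout, $\lambda=\log(1/\delta)>1$. For the analysis, all paths and probes are generated in advance, whether or not the budget reaches them. We begin with the law of a probe. Let $\gamma_m=\mathbb E\,g([m])$ and

$$
d_j(x)=\big\|\hat F_j(\cdot\mid x)-\mathbb E[\hat F_{j^+}(\cdot\mid X_{j^+})\mid X_j=x]\big\|.
$$

**Proposition 1.** *For $m=1,2,4,\dots$, the probe continues at size $m$ with probability exactly $\gamma_m$. It runs forever with probability at least $(d_j(x)-\theta)_+$.*

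*Proof.* Let $C_m$ be the event that the probe continues at size $m$. We claim that, for every bounded symmetric function $f$ of $Z_1,\dots,Z_m$,

$$
\mathbb E[\mathbf 1_{C_m}f]=\mathbb E[g([m])f].
$$

This holds for $m=1$ by definition. Suppose it holds for $m$, and let $f$ be symmetric in $2m$ variables. The function $\mathbb E[r_{2m}f\mid Z_1,\dots,Z_m]$ is symmetric, so

$$
\mathbb E[\mathbf 1_{C_{2m}}f]=\mathbb E[\mathbf 1_{C_m}r_{2m}f]=\mathbb E[g([m])\,r_{2m}f].
$$

Exchanging the two halves of the sample leaves $r_{2m}f$ unchanged. The last expression therefore also equals $\mathbb E[g([2m]\setminus[m])\,r_{2m}f]$. The average of the two is $\mathbb E[g([2m])f]$, which proves the claim.

Taking $f=1$ gives the first assertion. Jensen's inequality gives $\gamma_m\ge(d_j(x)-\theta)_+$ for every $m$, and the second follows. $\square$

**Theorem 1.** *For every depth and budget, the audited estimator is valid at stopping times. With probability at least $1-\delta$, inequality (1) holds for all levels $\alpha$ at once.*

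*Proof.* Let $\Delta=\sup_\sigma\mathbb E\,e_\sigma\le1$, where the supremum is over stopping times.

**Step 1: Errors produce probes that never stop.** Consider one path in an audit with tolerance $\epsilon$. Let $p_j$ be the probability, given $X_j$, that its probe at date $j$ runs forever. Let $A_j$ be the probability, given $X_j$, that one of its probes at dates $j,\dots,J$ runs forever, and put $A_{J+1}=0$. Then

$$
A_j=p_j+(1-p_j)\,\mathbb E[A_{j+1}\mid X_j].
$$

Thus $(A_j)$ is a supermartingale, and $A_j\ge b+p_j(1-b)$ with $b=\mathbb E[A_{j^+}\mid X_j]$.

Let $\Theta_j=\theta_j+\Theta_{j^+}$ and $\Theta_{J+1}=0$. We show by backward induction that

$$
e_j\le\Theta_j+2A_j.\tag{2}
$$

Both sides vanish at $J+1$. If $b\ge1/2$, then $2A_j\ge1\ge e_j$. If $b<1/2$, then $2A_j\ge2b+p_j$. In that case the martingale property of $F_j$, Proposition 1 and the induction hypothesis give

$$
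e_j\le d_j(X_j)+\mathbb E[e_{j^+}\mid X_j]\le\theta_j+p_j+\Theta_{j^+}+2b\le\Theta_j+2A_j.
$$

By (2), property (a) and optional stopping, $\Delta\le\epsilon/2+2\,\mathbb EA_1$. If $\epsilon<\Delta$, then $\mathbb EA_1>\epsilon/4$, so the audit can be completed with probability at most $(1-\epsilon/4)^{4\lambda/\epsilon}\le\delta$.

**Step 2: Coverage.** The event $\hat\varepsilon<\Delta$ requires completing the first audit whose tolerance is below $\Delta$. It therefore has probability at most $\delta$. Outside this event, for every $\sigma$ and every $\alpha<1-\hat\varepsilon$,

$$
\mathbb P\{L\le\hat v_\sigma(X_\sigma)\}=\mathbb E\,F_\sigma(\hat v_\sigma(X_\sigma)\mid X_\sigma)\ge\alpha+\hat\varepsilon-\mathbb E\,e_\sigma\ge\alpha.
$$

For larger $\alpha$ the estimator is $+\infty$. $\square$

Theorem 1 needs no assumption on the base forecast. To bound the margin, we do need one.

**Assumption 1** ($\eta$-accuracy). $\ \mathbb P(\max_je_j>\eta)\le\eta^2/(4\lambda)$.

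An exact forecast satisfies this for every $\eta>0$. Suppose instead that each $e_j$ tends to zero in probability as the training sample grows. Then, for fixed $J$, $\eta$ and $\delta$, the assumption holds with probability tending to one over that sample.

Let $w_j$ be the total variation distance between the laws $F_j(\cdot\mid X_j)$ and $F_{j^+}(\cdot\mid X_{j^+})$. We use the following classical fact. If $Y_1,Y_2,\dots$ are i.i.d. with negative mean and finite variance, then

$$
\sum_{m\ge1}\frac1m\,\mathbb E\Big(\sum_{i\le m}Y_i\Big)_+=\mathbb E\sup_{m\ge0}\sum_{i\le m}Y_i\le\frac{\operatorname{Var}Y_1}{2|\mathbb EY_1|}.\tag{3}
$$

The identity is in Spitzer (1956), and the inequality is due to Kingman (1962).

**Proposition 2.** *Let $\theta\ge8\eta>0$. Suppose that at the state $X_j=x$ we have $e_j\le\eta$ and $\mathbb P(e_{j^+}>\eta\mid X_j=x)\le\eta$. Then the expected number of draws made by the probe is at most*

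$$
2+128\,\mathbb E[w_j^2\mid X_j=x]/\theta.
$$

*Proof.* All expectations are conditional on $X_j=x$. By convexity, $g([m+1])$ is at most the average of $g$ over the $m$-element subsets of $[m+1]$. Hence $\gamma_m$ is nonincreasing. By Proposition 1, the expected number of draws is

$$
1+\sum_{m=1,2,4,\dots}m\gamma_m\le1+2\sum_{m\ge1}\gamma_m.\tag{4}
$$

**Step 1: Removing the base error.** For the $i$th drawn state $X^{(i)}$, put $\xi_i=F_{j^+}(\cdot\mid X^{(i)})-F_j(\cdot\mid x)$. Let $b_i$ indicate that the base error at $X^{(i)}$ exceeds $\eta$. The $\xi_i$ are i.i.d. with mean zero. Writing bars for averages over $[m]$, and using $\theta/2\ge4\eta$,

$$
g([m])\le(\|\bar\xi_m\|+2\eta+\bar b_m-\theta)_+\le(\|\bar\xi_m\|-\theta/2)_++(\bar b_m-2\eta)_+.
$$

Since $\mathbb Eb_1\le\eta$, inequality (3) gives $\sum_m\mathbb E(\bar b_m-2\eta)_+\le1/2$.

**Step 2: Reduction to a scalar walk.** The Jordan decomposition gives $\xi_i=\omega_i(P_i-Q_i)$, where $P_i,Q_i$ are distribution functions and $\omega_i$ has the law of $w_j$. Let $\rho_i$ be independent random signs, and let $\phi(t)=(t-m\theta/2)_+$. All sums in this step run over $i\le m$. Symmetrization (Ledoux and Talagrand, 1991) and convexity give

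$$
\mathbb E\phi\Big(\Big\|\sum\xi_i\Big\|\Big)\le\mathbb E\phi\Big(2\Big\|\sum\rho_i\xi_i\Big\|\Big)\le\frac12\mathbb E\phi\Big(4\Big\|\sum\rho_i\omega_iP_i\Big\|\Big)+\frac12\mathbb E\phi\Big(4\Big\|\sum\rho_i\omega_iQ_i\Big\|\Big).
$$

Condition on the $\xi_i$. By Jensen's inequality, the first expectation on the right can only increase if each $P_i$ is replaced by $\mathbf 1\{T_i\le\cdot\}$, with independent $T_i\sim P_i$. After sorting the $T_i$, the norm is at most the largest absolute partial sum of the $\rho_i\omega_i$.

By Lévy's inequality, the tail of that maximum is at most twice the tail of $|\sum\rho_i\omega_i|$. The same argument applies to the $Q_i$. Therefore

$$
\mathbb E(\|\bar\xi_m\|-\theta/2)_+\le\frac2m\,\mathbb E\phi\Big(4\Big|\sum\rho_i\omega_i\Big|\Big)=\frac4m\,\mathbb E\Big(\sum(4\rho_i\omega_i-\theta/2)\Big)_+.
$$

By (3), the sum over $m$ is at most $64\,\mathbb E\omega_1^2/\theta$. Substituting both steps into (4) proves the bound. $\square$

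**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\varepsilon\in(0,1)$, and let Assumption 1 hold with $\eta=\varepsilon/(128(K+1))$. Suppose that*

$$
n\ge C\lambda\left(\frac J\varepsilon+\frac{K^2I+2^{-K}J+1}{\varepsilon^2}\right),\tag{5}
$$

*where $K^2I=0$ if $K=0$. Then, with probability at least $3/4$, the audited estimator is $\varepsilon$-sharp and reaches this margin within $C\lambda(2^{-K}J+1)/\varepsilon^2$ loss evaluations.*

*Proof.* Let $\epsilon_*$ be the power of two in $(\varepsilon/4,\varepsilon/2]$, and consider the audits with tolerance $\epsilon\ge\epsilon_*$. Their thresholds are all at least $8\eta$, and together they contain at most $10\lambda/\epsilon_*$ paths.

**Step 1: Good dates.** On a path, let $\pi_j=\mathbb P(\max_ke_k>\eta\mid X_1,\dots,X_j)$. Call date $j$ *good* if $\pi_j\le\eta$. At a good date both hypotheses of Proposition 2 hold.

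By Doob's inequality and Assumption 1, a path has a date that is not good with probability at most $\eta/(4\lambda)$. Hence all dates of all the paths are good, except with probability at most $10\eta/(4\epsilon_*)\le10/128<1/12$.

**Step 2: Summing the information.** Let $I_j=I(L;X_j)$. By the Markov property, $I_j$ is nondecreasing and $I(L;X_k\mid X_j)=I_k-I_j$ for $j<k\le J$. For a short date, Pinsker's inequality therefore gives $\mathbb Ew_j^2\le(I_{j^+}-I_j)/2$. By property (b),

$$
\sum_{j\text{ short}}\mathbb Ew_j^2\le KI/2.
$$

For long dates we use $w_j\le1$ and property (c). By Proposition 2, the expected number of draws spent on one path and its probes at good dates is at most

$$
3J+\frac{256K(K+1)I+512(2^{-K}J+1)}{\epsilon}.
$$

Only long dates evaluate the loss. Their expected contribution is at most $(2^{-K}J+1)(2+512/\epsilon)$.

**Step 3: Sharpness.** Multiply these bounds by $\lceil4\lambda/\epsilon\rceil$ and sum the geometric series over $\epsilon\ge\epsilon_*$. For large $C$, Markov's inequality shows that the draws and the loss evaluations each exceed their stated bound with probability at most $1/12$. Thus, with probability at least $3/4$, all these audits are completed and $\hat\varepsilon\le\epsilon_*$.

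On a fresh path with $\max_je_j\le\eta$, we then have

$$
\hat v_j(X_j)\le q_j(\alpha+\epsilon_*+\eta\mid X_j)\le q_j(\alpha+\varepsilon\mid X_j)\quad\text{for all }j.
$$

The remaining paths have probability at most $\eta^2\le\varepsilon$. $\square$

Three choices of depth are useful.

- If $I\le H$ with $1\le H\le J$, then $K=\lceil\log_2(J/H)\rceil$ gives the budget stated in the abstract.
- If no bound on $I$ is known, $K=\lceil\log_2J\rceil$ gives the budget $O(\lambda J/\varepsilon+\lambda(1+I)\varepsilon^{-2}\log^2(2J))$. It needs only $O(\lambda/\varepsilon^2)$ loss evaluations, the same order as split conformal calibration at a single date.
- The choice $K=0$ costs $O(\lambda J/\varepsilon^2)$ and tolerates a base error equal to a constant fraction of $\varepsilon$.

We now show that the first choice is optimal. Fix $1\le H\le J$ and put $N=J/H$. Let $W$ be a standard Brownian motion, and let $U_1,\dots,U_J$ be independent uniform variables on $[0,1)$, independent of $W$. The *reference model* has $\tau=1$ and

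$$
s_j=e^{-j/N},\qquad u_j=1-s_j^2,\qquad X_j=(W(u_j),U_j),\qquad L=W(1).
$$

Its information is $I=-\log s_J=H$. Its exact forecast is $F_j(y\mid w,u)=\Phi((y-w)/s_j)$, where $\Phi$ is the standard normal distribution function. We write $z_a=\Phi^{-1}(a)$.

**Theorem 3.** *There are $c_\alpha,\varepsilon_\alpha>0$, depending only on $\alpha$, with the following property. Let $\varepsilon\le\varepsilon_\alpha$. Suppose a procedure with budget $n$ is valid at fixed dates. Suppose also that in the reference model, given the exact forecast, its output is $\varepsilon$-sharp with probability at least $3/4$. Then*

$$
n\ge c_\alpha\lambda\left(\frac J\varepsilon+\frac H{\varepsilon^2}\log^2\frac{2J}H\right).
$$

*Proof.* In every model below, the procedure receives the exact forecast of the reference model as its base. Let $S$ be the event that its output is $\varepsilon$-sharp for the reference model. Put $R=\lceil N/4\rceil\le N$ and $\mathcal J=\{R,\dots,J+1-R\}$. Then $|\mathcal J|\ge J/2$, and $s_i^2/u_i\le2$ for $i\in\mathcal J$.

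**Step 1: Coverage at a displaced state.** For $i\in\mathcal J$ and $t\ge0$, define

$$
c_i(t)=\mathbb P\{W(1)\le v_i(W(u_i)-ts_i,\,U_i)\}.
$$

On $S$, the set $\{(w,u):v_i(w,u)>w+s_iz_{\alpha+\varepsilon}\}$ has probability at most $\varepsilon$ under the law of $X_i$. The $\chi^2$-divergence of the displaced law from that law is $e^{t^2s_i^2/u_i}-1\le e^{2t^2}-1$. By the Cauchy–Schwarz inequality, on $S$,

$$
c_i(t)\le\Phi(z_{\alpha+\varepsilon}-t)+\varepsilon+\sqrt{\varepsilon(e^{2t^2}-1)}.
$$

Let $\kappa=4/\Phi'(z_\alpha)$ and $t_*=z_\alpha-z_{\alpha/4}$. At $t=\kappa\varepsilon$ the right side is $\alpha-2\varepsilon+O(\varepsilon^{3/2})$. At $t=t_*$ it tends to $\alpha/4$ as $\varepsilon\to0$. So, for small $\varepsilon_\alpha$, on $S$ we have

$$
c_i(0)\le\alpha+2\varepsilon,\qquad c_i(\kappa\varepsilon)<\alpha,\qquad c_i(t_*)\le\alpha/2.\tag{6}
$$

**Step 2: A logarithmic dip.** For integers $t$, let

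$$
\psi(t)=\Big(\log\frac{R+1}{|t|+1}\Big)_+.
$$

We first show that, for every integer $D\ge1$,

$$
\sum_{t\in\mathbb Z}(\psi(t+D)-\psi(t))^2\le16\min\{D,R\}.\tag{7}
$$

Since $\psi\ge0$, the sum is at most $2\sum_t\psi(t)^2\le4(R+1)\int_0^1\log^2x\,dx\le16R$.

Also $|\psi(t+D)-\psi(t)|\le\log(1+D/r)$, where $r=1+\min\{|t|,|t+D|\}$. Each value of $r$ arises from at most four values of $t$. Hence the sum is at most

$$
4D\int_0^\infty\log^2(1+1/x)\,dx=\frac{4\pi^2D}3\le16D.
$$

Put $\beta=\kappa\varepsilon/\log(R+1)$ and $h_i(j)=\beta s_i\psi(j-i)$. For $i\in\mathcal J$ we have $h_i(0)=h_i(J+1)=0$. Let model $i$ have $X_j=(W(u_j)-h_i(j),U_j)$ and $L=W(1)$. Write $\mathsf P_i$ for the law of the offline run in this model, and $\mathsf P_0$ for its law in the reference model.

The coverage at date $i$ in model $i$ is $c_i(\kappa\varepsilon)$. By (6) and validity, $\mathsf P_i(S)\le\delta$, whereas $\mathsf P_0(S)\ge3/4$. The data processing inequality gives

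$$
\mathrm{KL}(\mathsf P_0\,\|\,\mathsf P_i)\ge\tfrac34\lambda-\log2\ge\lambda/4.\tag{8}
$$

Now consider a single draw from date $j$ to date $k=j+D\le J+1$. Its Gaussian coordinate has the same variance in all these models, and that variance is at least

$$
s_j^2(1-e^{-2D/N})\ge(1-e^{-2})\,s_j^2\min\{D/N,1\}.
$$

Its mean in model $i$ differs from the reference mean by $h_i(j)-h_i(k)$. This difference vanishes unless $i>j-R$, in which case $s_i^2\le e^{1/2}s_j^2$. By (7), the divergences contributed by this draw, summed over $i\in\mathcal J$, are at most

$$
\frac{16e^{1/2}\beta^2\min\{D,N\}}{2(1-e^{-2})\min\{D/N,1\}}\le16\beta^2N.
$$

This bound holds for every starting state and every pair of dates. The chain rule therefore gives $\sum_{i\in\mathcal J}\mathrm{KL}(\mathsf P_0\|\mathsf P_i)\le16\beta^2Nn$, however the draws are chosen. Combining this with (8), $|\mathcal J|\ge J/2$ and $(R+1)^4\ge8R\ge2N$, we obtain

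$$
n\ge\frac{\lambda H}{128\beta^2}\ge\frac{\lambda H\log^2(2N)}{2048\,\kappa^2\varepsilon^2}.\tag{9}
$$

**Step 3: A rare displacement at one date.** Let $n_i$ count the draws that end at date $i$ in the reference run. Choose $i\in\mathcal J$ with $\mathbb En_i\le2n/J$. By Markov's inequality, the event $S'=S\cap\{n_i\le8n/J\}$ has $\mathsf P_0$-probability at least $1/2$.

Split $[0,1)$ into $M$ equal cells. Let $G$ be a random union of cells, each included independently with probability $p=5\varepsilon/\alpha$. We may assume $p\le1/2$. Define a model that differs from the reference only in

$$
X_i=\big(W(u_i)-t_*s_i\mathbf 1\{U_i\in G\},\,U_i\big).
$$

This is a bijective change of the state at date $i$, so the model is Markov.

Couple the run in this model with a reference run that is independent of $G$. The two agree unless some draw ending at date $i$ has its second coordinate in $G$. Given a reference run in $S'$, they agree with probability at least $(1-p)^{8n/J}$.

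Given the same reference run, consider the coverage of its output at date $i$ in the new model. As a function of $G$, this is a sum of $M$ independent terms in $[0,1/M]$. By (6), its mean is

$$
(1-p)c_i(0)+p\,c_i(t_*)\le\alpha+2\varepsilon-p\alpha/2=\alpha-\varepsilon/2.
$$

By Chebyshev's inequality, it reaches $\alpha$ with probability at most $1/(M\varepsilon^2)$. Validity holds for every $G$, so averaging over $G$ gives

$$
\delta\ge\tfrac12(1-p)^{8n/J}-\frac1{M\varepsilon^2}.
$$

Let $M\to\infty$. Since $2\delta\le\sqrt\delta$ and $-\log(1-p)\le2p$, we obtain $n\ge\alpha\lambda J/(160\varepsilon)$. Together with (9), this proves the theorem. $\square$

The dip in Step 2 explains the squared logarithm. Its depth is shared among about $\log N$ time scales, and an average draw is informative about only a bounded number of them.

**Corollary 1.** *Let $\nu\ge2$, $1\le H\le J$, $\delta\le1/4$ and $\varepsilon\le\varepsilon_\alpha$. Consider procedures that are $\varepsilon$-sharp with probability at least $3/4$ whenever the base forecast is exact and $I\le H$. The least budget of such a procedure that is valid at stopping times is*

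$$
\Theta\left(\log\frac1\delta\left(\frac J\varepsilon+\frac H{\varepsilon^2}\log^2\frac{2J}H\right)\right),
$$

*with constants depending only on $\alpha$. The same holds for validity at fixed dates.*

*Proof.* Theorems 1 and 2 with $K=\lceil\log_2(J/H)\rceil$ give the upper bound. Theorem 3 gives the lower bound, after padding the reference state with constant coordinates if $\nu>2$. $\square$

The last result shows that branching cannot be dispensed with.

**Theorem 4.** *Suppose a procedure observes only $n$ independent complete paths and is valid at stopping times. In any model in which $X_1,\dots,X_J$ have atomless laws, with probability at least $1-\delta$,*

$$
\mathbb P\Big\{L\le\min_{j\le J}v_j(X_j)\Big\}\ge\alpha.\tag{10}
$$

*In the reference model with $J\ge2$, there is consequently an $\varepsilon_0>0$, independent of $n$ and of the procedure, such that the output is $\varepsilon_0$-sharp with probability at most $\delta$.*

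*Proof.* Generate $M>n^2$ independent paths, and let $P_M$ be their empirical law. Almost surely each $X_j$, $1\le j\le J$, identifies its path. Thus $P_M$ is a Markov model, and in it the first date minimizing $v_j(X_j)$ is a stopping time. Give the procedure $n$ independent paths from $P_M$. By validity, with probability at least $1-\delta$,

$$
P_M\{L\le\min_jv_j(X_j)\}\ge\alpha.
$$

The $n$ sampled indices are distinct with probability at least $1-n^2/M$. Conditional on this, the input consists of independent paths from the original model, and the other $M-n$ paths are independent of the output. Let $V$ be the left side of (10). Chebyshev's inequality, applied to those other paths, shows that in the original model, for every $t>0$,

$$
\Pr\Big(V<\alpha-\frac nM-t\Big)\le\frac{\delta}{1-n^2/M}+\frac1{4(M-n)t^2}.
$$

Letting $M\to\infty$ and then $t\to0$ proves (10).

In the reference model, the variables $\zeta_j=(L-W(u_j))/s_j$, $j=1,2$, are standard normal with correlation $e^{-1/N}<1$. An $\varepsilon$-sharp output satisfies

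$$
V\le\mathbb P(\zeta_1\le z_{\alpha+\varepsilon},\ \zeta_2\le z_{\alpha+\varepsilon})+2\varepsilon.
$$

As $\varepsilon\to0$, the right side tends to a limit strictly below $\alpha$. For small $\varepsilon$, sharpness is therefore incompatible with (10). $\square$

Wang et al. (2026) also give an asymptotic conditional coverage result under smoothness and honesty assumptions. Theorem 4 shows that, with independent paths, the resulting protection at stopping times cannot be made distribution-free in finite samples.

## 6. An Analytical Example

We report no numerical experiments, but the bounds can be evaluated for the option portfolio of Wang et al. (2026). There, $d$ asset prices $\mathbf S(t)$ follow a geometric Brownian motion, and $L$ is a function of $\mathbf S(\tau)$. The prices can be sampled exactly between any two dates, so a draw is a natural unit of cost. By data processing and the Gaussian formula for mutual information,

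$$
I\le I(\mathbf S(\tau);\mathbf S(u_J))=\frac d2\log\frac{\tau}{\tau-u_J}.
$$

This bound does not depend on the monitoring frequency.

Take their values $d=4$ and $\tau$ equal to one week, and monitor every minute of the first four trading days. Then $J=1560$ and $I\le2\log5<3.3$, which gives depth $K=9$. The long dates are $512$, $1024$, $1536$ and $1560$. Only probes from these four dates revalue the portfolio. All other probes need only prices and evaluations of the forest. The constants in Theorem 2 are not optimized, so this calculation does not establish a practical speed advantage at a given $\varepsilon$.

Some simulators must step through every date, so that a draw from $j$ to $k$ costs $k-j$. Take $K=\lceil\log_2J\rceil$, and use $w_j\le1$ and property (b) in the proof of Theorem 2. The total cost is then $O(\lambda J\varepsilon^{-2}\log^2(2J))$ for every value of $I$. This is within a factor $\log^2(2J)$ of date-by-date split conformal calibration.

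## 7. Conclusion

Real-time VaR can be certified offline at every stopping time, with a vanishing margin and no assumption on the Markov model, provided the simulation branches. The optimal budget is governed by the number of dates and by the information the market reveals about the loss. It has the same order as the budget for fixed dates.

At that optimal budget, our sharpness bound requires a base error of order $\varepsilon/\log(2J/H)$. Depth zero removes the logarithm at cost $O(\lambda J/\varepsilon^2)$. We have not determined whether it can be removed at the optimal cost.
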